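\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\BR}{\operatorname{BR}}
\newcommand{\K}{\mathcal K}

\title{Arbitrary return maps and robust chaos for fictitious play\\ in $3\times m$ games without internal indifferent point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Mu and Yang studied continuous-time fictitious play (CFP) in $3\times3$ games without internal indifferent point (IIP), and proposed to extend their convergence analysis to $3\times m$ games. We show that in $3\times m$ games without IIP, CFP can imitate any one-dimensional dynamics. Given a continuous map $g:[0,1]\to[0,1]$ and $\eta>0$, we find $m$ and an open set of such games in which the successive maxima of one empirical frequency follow $g$ to within $\eta$. This holds on a Poincar\'e section that is reached from all but a fraction $\eta$ of the initial points. For $m=4$ we obtain an open set of games in which almost every orbit on such a section is chaotic. All these games have strictly diminishing returns and a unique Nash equilibrium. The exceptional fraction cannot be zero, because every nondegenerate game without IIP has a locally attracting equilibrium.
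\end{abstract}

\section{Introduction}

Fictitious play \cite{brown} is the learning rule in which each player responds optimally to the opponent's empirical frequencies. It approaches Nash equilibrium (NE) in zero-sum games \cite{robinson}, in games of identical interests \cite{ms} and in nondegenerate $2\times n$ games \cite{berger05}. Its continuous-time version (CFP) also does so in nondegenerate quasi-supermodular games that have diminishing returns or size $3\times m$ \cite{berger07}.

In other games it fails. Shapley \cite{shapley64} found a $3\times3$ game in which play cycles. Cowan \cite{cowan} and van Strien and Sparrow \cite{vss} found games in which the dynamics contain subshifts of finite type. For the replicator dynamics, matrix games can even approximate arbitrary dynamical systems \cite{afp}.

The games of \cite{shapley64,vss} have a fully mixed NE, where three best response regions meet. This suggests that three-way indifference is the source of complicated behavior. Wu, Mu and Yang \cite{wmy} therefore singled out the $3\times3$ games \emph{without internal indifferent point} (IIP), in which no three regions meet. They project each simplex onto a segment, study a planar system, and state a convergence theorem. They name $3\times m$ games as a next step. We ask how much the absence of an IIP can restrict CFP in such games.

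A construction in this class faces two obstacles. First, each player can only move between neighboring strategies in a fixed order, and all NEs are pure or of size $2\times2$. So there is no complicated local behavior at an equilibrium to build on. Second, the return map has dimension $m$, while we want to prescribe a map of one variable. We deal with both by using strategies that hardly affect one of the opponent's comparisons. During a first phase, the column player stores a prescribed function of the current amplitude in the row player's payoffs. A much longer phase then turns this number into the next amplitude and suppresses the other coordinates.

The paper makes three contributions.
\begin{enumerate}
\item Every continuous interval map is, up to any given error, the return map of CFP on an open set of $3\times m$ games without IIP (Theorem \ref{thm:univ}). For an $L$-Lipschitz map and error $\eta$, it suffices to take $m=3+\lceil4L/\eta\rceil$.
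\item One column more than in \cite{wmy} already permits chaos. It occurs on an open set of $3\times4$ games without IIP, from all but an arbitrarily small fraction of the initial points (Theorem \ref{thm:chaos}).
\item In a nondegenerate game without IIP, this fraction is never zero (Proposition \ref{pro:stable}).
\end{enumerate}
All results concern CFP. We make no claim about the discrete-time process.

The closest earlier work on chaos is \cite{vss}. It proves positive entropy and sensitive dependence for an open set of $3\times3$ games with a fully mixed NE, and reports numerical evidence of chaos from typical initial points. We prove chaos on a set of nearly full volume, in games with no three-way indifference and with a locally attracting unique NE. We know of no earlier proof of chaos, or realization of arbitrary maps, for CFP in games without IIP.

Several of our tools are old. Linear return maps in cumulative coordinates go back to \cite{rosenmuller,ks}, and recording successive maxima to Lorenz \cite{lorenz}. Invariant cones for piecewise linear folding maps are used as in Misiurewicz \cite{mis}. We do not use the convergence theorem of \cite{wmy}. Section \ref{sec:comp} explains why it cannot hold as stated.

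Section \ref{sec:pre} fixes the setting. Section \ref{sec:main} states the results, computes the return map and proves the two theorems. Section \ref{sec:disc} compares them with \cite{wmy} and treats the exceptional set. Section \ref{sec:conc} concludes, and the appendices prove two lemmas.

\section{Preliminary}\label{sec:pre}

\subsection{Games and Nash Equilibrium}

In a bimatrix game $(A,B)$, Player A chooses $x\in\Delta_A$ and Player B chooses $y\in\Delta_B$. Their payoffs are $x^TAy$ and $x^TBy$. Pure strategies are written $e_i$, or simply $i$. The sets of mixed best responses are $\BR_A(y)$ and $\BR_B(x)$. \emph{Volume} means Lebesgue measure on $\Delta=\Delta_A\times\Delta_B$, normalized to total mass $1$. As in \cite{wmy}, a game is \emph{nondegenerate} if every pure strategy has a unique best response.

\begin{definition}
A game is \emph{without IIP} if no mixed strategy of either player gives the same payoff to three pure strategies of the other.
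\end{definition}

For $3\times3$ games this is the class of \cite{wmy}. In a larger game it implies that every $3\times3$ subgame belongs to that class.

\subsection{Fictitious Play}

A \emph{trajectory} of CFP is a locally absolutely continuous curve $(x,y):[1,\infty)\to\Delta$ whose cumulative strategies $X=tx$ and $Y=ty$ satisfy
\[
\dot X\in\BR_A(y),\qquad \dot Y\in\BR_B(x)\qquad\text{for almost every }t.
\]
In the time $\log t$ this is the autonomous best response dynamics. Thus any point on a trajectory may be taken as a new initial point at $t=1$. Trajectories exist from every initial point. A locally uniform limit of trajectories of a convergent sequence of games is a trajectory of the limit game \cite[Chapter 2]{ac}.

We need the standard conserved quantity of matching pennies (compare \cite{harris}).

\begin{lemma}\label{lem:mp}
Let $u(x)=(x^TB)_2-(x^TB)_1$ and $v(y)=(Ay)_2-(Ay)_1$. Suppose that $u(e_1)>0>u(e_2)$ and $v(e_1)<0<v(e_2)$. Then
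\[
W(X,Y)=\max_{j=1,2}\{v(e_j)u(X)\}+\max_{i=1,2}\{-u(e_i)v(Y)\}
\]
is nonnegative and vanishes exactly when $u(X)=v(Y)=0$. It is constant on any time interval during which all pure best responses of both players lie in $\{1,2\}$.
\end{lemma}
\begin{proof}
The sign conditions give the first assertion. Where $u(X)\ne0$, the first maximum is attained at B's best response, so its derivative is $v(\dot Y)u(\dot X)$. Almost everywhere on $\{u(X)=0\}$, both this derivative and $u(\dot X)$ vanish. In the same way, the second maximum has derivative $-u(\dot X)v(\dot Y)$ almost everywhere.
\end{proof}

\section{Main Results and Methods}\label{sec:main}

\subsection{The Class of Games and Main Results}

For a $3\times m$ game with $m\ge3$, define the linear functions
\[
v(y)=(Ay)_2-(Ay)_1,\quad w(y)=(Ay)_3-(Ay)_2,\quad u_j(x)=(x^TB)_{j+1}-(x^TB)_j\quad(1\le j<m).
\]

\begin{definition}
$\K_m$ is the open set of $3\times m$ games that satisfy the following conditions.
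\begin{enumerate}
\item[(K1)] Strictly diminishing returns: $v>w$ on $\Delta_B$, and $u_1>u_2>\dots>u_{m-1}$ on $\Delta_A$.
\item[(K2)] For every $j$, $u_j(e_1)>0$, $u_j(e_2)<0$ and $u_j(e_3)<0$.
\item[(K3)] $v(e_1)<0<w(e_2)$, and $w(e_j)<0<v(e_j)$ for $j\ge3$.
\end{enumerate}
\end{definition}

By (K1), A plays $1$ when $v<0$, plays $2$ when $w<0<v$, and plays $3$ when $w>0$. Likewise B plays $j$ when $u_j<0<u_{j-1}$, with undefined terms omitted. Let
\[
\Sigma=\{(x,y)\in\Delta: u_1(x)=0,\ v(y)<0\}.
\]
This $m$-dimensional set is where B switches from $1$ to $2$ while A plays $1$.

\begin{lemma}\label{lem:class}
Every game in $\K_m$ has the following properties.
\begin{enumerate}
\item It is nondegenerate and without IIP, and has no dominated strategy. It has a unique NE, whose support is $\{1,2\}\times\{1,2\}$.
\item Each initial point has a unique trajectory. On bounded time intervals, this trajectory depends continuously on the initial point and the game.
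\item Let $\mathcal N\subset\Sigma$ be null in $\Sigma$. The initial points whose trajectories meet $\mathcal N$ form a null set in $\Delta$, and those lying in $\Sigma$ form a null set in $\Sigma$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:class}.

\begin{definition}
A \emph{return section} is an $m$-dimensional compact convex set $D\subset\Sigma$ with two properties. The first return map $F$ to $\Sigma$ is defined and continuous on $D$, with $F(D)\subset D$. And between $p\in D$ and $F(p)$, the frequency $x_1(t)$ has exactly one local maximum, whose value we call $\xi(p)$. The \emph{basin} of $D$ is the set of initial points whose trajectories meet $D$.
\end{definition}

A trajectory from the basin visits the compact set $D$ at arbitrarily late times. The NE has $v=0$ and so lies outside $D$. Hence no such trajectory converges to the NE.

\begin{theorem}\label{thm:univ}
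Let $g:[0,1]\to[0,1]$ be continuous and let $0<\eta<1$. There are $m$ and a nonempty open subset of $\K_m$ in which every game has a return section $D$ such that:
\begin{enumerate}
\item $|\xi(F(p))-g(\xi(p))|<\eta$ for every $p\in D$;
\item every point of $[0,1]$ is within $\eta$ of $\xi(D)$;
\item the basin of $D$ has volume greater than $1-\eta$.
\end{enumerate}
If $g$ is $L$-Lipschitz with $L>0$, one can take $m=3+\lceil4L/\eta\rceil$.
\end{theorem}

The second item says that the whole graph of $g$ is realized.

\begin{theorem}\label{thm:chaos}
For every $\eta>0$ there is a nonempty open subset of $\K_4$ in which every game has a return section $D_0$, with basin of volume greater than $1-\eta$, such that:
\begin{enumerate}
\item $\liminf_n\frac1n\log\|DF^n(p)\|\ge\frac16\log2$ for almost every $p\in D_0$;
\item there is $c>0$, depending on the game, such that for every $p\in D_0$ and almost every $p'\in D_0$,
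\[
\limsup_{n}|F^n(p)-F^n(p')|\ge c;
\]
\item for almost every initial point in the basin, the trajectory converges neither to the NE nor to a closed orbit;
\item $F$ has infinitely many periodic orbits in $D_0$, and topological entropy at least $\frac14\log2$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{pro:stable}
In every nondegenerate bimatrix game without IIP, some NE attracts all trajectories that start in a neighborhood of it.
\end{proposition}

So the volume $1-\eta$ in the two theorems cannot be replaced by $1$.

\subsection{The Return Map}\label{sec:return}

Our games are built from the following data:
\[
0=z_2<z_3<\dots<z_{m-1}<z_m=\infty,\qquad a_j>0,\quad b_j<1\quad(3\le j\le m),\qquad \kappa>0,\quad C\in\mathbb R.
\]
Put $b_1=b_2=0$ and $\pi(z)=z/(1+z)$, with $\pi(\infty)=1$. Let $\psi$ be the continuous piecewise linear function with $\psi(0)=0$ and slope $a_j$ on $(z_{j-1},z_j)$. Define $h$ and $f$ by
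\begin{equation}\label{eq:f}
h(z)=\sum_{k=2}^{m-1}\frac{2(b_{k+1}-b_k)}{1+\pi(z_k)}\,(z-z_k)_+,\qquad
f(\psi(z))=C-\kappa\,\frac{1+2z}{h(z)}.
\end{equation}
Let $h_\infty$ be the last slope of $h$, and put $f(\infty)=C-2\kappa/h_\infty$. We call the data and an interval $I=[r_-,r_+]\subset(0,\infty)$ \emph{admissible} if
\[
h>0\text{ on }(0,\infty),\qquad h_\infty>0,\qquad f([r_-,\infty])\subset(r_-,r_+).
\]

For small $\delta>0$ set
\[
\varepsilon=\frac{\kappa\delta^2}{2},\qquad q=\frac{\delta}{1+2\delta}-C\delta^3,\qquad
\theta_1=0,\quad\theta_2=\theta=\pi(q),\quad\theta_j=\pi(z_j)\ \ (3\le j<m).
\]
The game $\Gamma_\delta$ has zero first row in $A$, zero first column in $B$, and the following differences on $\Delta$:
\begin{equation}\label{eq:game}
\begin{aligned}
u_j(x)&=u(x)-\theta_j, & u(x)&=x_1-x_2-\varepsilon x_3,\\
w(y)&=v(y)-\delta(1-b\cdot y),\qquad & v(y)&=-y_1+y_2+\delta^3\textstyle\sum_{j\ge3}a_jy_j.
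\end{aligned}
\end{equation}
For small $\delta$ it lies in $\K_m$. All indifferent lines of Player B are parallel.

On $\Sigma$ we use the affine coordinates
\[
r=\frac{-v(y)-q}{\delta^3},\qquad \zeta=\frac{(x_2,y_3,\dots,y_m)}{\sqrt\delta}.
\]
For small $\delta$, the box $D=I\times[0,1]^{m-1}$ lies in $\Sigma$. Its relative interior in $\Sigma$ is $D^\circ=(r_-,r_+)\times[0,1)^{m-1}$. For games close to $\Gamma_\delta$ we use the same definitions, with their own $u_1$ and $v$.

\begin{proposition}\label{pro:return}
Fix admissible data and $\sigma>0$. For every sufficiently small $\delta$, all games in some neighborhood of $\Gamma_\delta$ have the following properties.
\begin{enumerate}
\item $D$ is a return section, and $F$ is uniformly within $\sigma$ of $(r,\zeta)\mapsto(f(r),0)$.
\item $|\xi(r,\zeta)-\pi(\psi^{-1}(r))|<\sigma$ on $D$.
\item Suppose that $m=4$ and $r_-<\psi(z_3)<r_+$. Then a hyperplane, within $\sigma$ of $\{r=\psi(z_3)\}$ on $D$, cuts $D$ into two closed convex pieces. On each piece $F$ is a projective map. It is within $\sigma$, in the $C^1$ norm, of $(f_k(r),0)$, where $f_k$ is the corresponding M\"obius branch of $f$.
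\end{enumerate}
\end{proposition}

\begin{proof}
We follow a trajectory of $\Gamma_\delta$ that starts at $(r,\zeta)\in D$ at $t=1$.

\emph{Phase 1.} A plays $1$, so $u(X)=t-1$. B plays $2$ until $t=1+q$, when $v(Y)=-\delta^3r$. B then plays $3,4,\dots$ in turn, leaving $k$ at $t=1+z_k$. Since $v(Y)$ grows at rate $\delta^3a_j$ while B plays $j\ge3$, it vanishes at $t=1+z$, where
\begin{equation}\label{eq:z}
\psi(z)=r+a_3q.
\end{equation}

\emph{Phase 2.} A plays $2$, so $u(X)=1+2z-t$. B steps back down through its strategies, and returns to $2$ at time
\[
S=\frac{1+2z}{1+\theta}.
\]
Throughout this phase $0\le v(y)\le\delta^3\max_j a_j$, while $1-b\cdot y\ge1-\max_j b_j>0$. Hence $w(y)<0$ for small $\delta$, and A does keep playing $2$.

If $k\ge3$ and $z\ge z_k$, the total time that B has spent on strategies above $k$ is
\[
\frac{1+2z}{1+\theta_k}-(1+z_k)=\frac{2(z-z_k)}{1+\theta_k}.
\]
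For $k=2$ the same formula holds with $q$ in place of $z_2$. Put
\[
H=b\cdot Y(S),\qquad N=v(Y(S)).
\]
Then $H=h(z)+O(\sqrt\delta)$ and $0\le N\le\delta^3S\max_j a_j$.

\emph{Phases 3--7.} From now on B plays only $1$ and $2$, so $b\cdot Y=H$ and $w(Y)=v(Y)-\delta(t-H)$. The remaining phases are these.
\begin{center}
\begin{tabular}{ccccc}
\toprule
phase & play & duration & ends when & $u(X)$ at the end\\
\midrule
3 & $(2,2)$ & $\tau$ & $w=0$ & $\beta$\\
4 & $(3,2)$ & $\beta/\varepsilon$ & $u=0$ & $0$\\
5 & $(3,1)$ & $\frac{1-\delta}{1+\delta}\,\beta/\varepsilon$ & $w=0$ & $-\frac{1-\delta}{1+\delta}\,\beta$\\
6 & $(2,1)$ & $V$ & $v=0$ & $-E$\\
7 & $(1,1)$ & $E$ & $u=0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Here $(1-\delta)\tau=\delta(S-H)-N$ and $\beta=\theta S-\tau$. Put $\gamma=\delta-(1-\delta)\theta$. Since $\theta=\delta-3\delta^2+O(\delta^3)$, we have $\gamma=4\delta^2+O(\delta^3)$. Moreover
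\begin{equation}\label{eq:beta}
(1-\delta)\beta=\delta H+N-\gamma S.
\end{equation}
Thus $\beta>0$ for small $\delta$. This is the only condition needed for the phases to occur in the listed order.

Let $R$ and $T$ be the times at which Phases 5 and 7 end. Then
\begin{equation}\label{eq:RT}
R=S+\tau+\frac{2\beta}{(1+\delta)\varepsilon},\quad V=\delta(R-H),\quad E=V+\frac{1-\delta}{1+\delta}\beta,\quad T=R+V+E.
\end{equation}
At time $T$ the trajectory is back in $\Sigma$, with $v(Y)=-E$. By \eqref{eq:RT},
\[
\delta T=\delta H+(1+\delta)V+\delta E=\delta H+(1+2\delta)E-(1-\delta)\beta .
\]
Together with \eqref{eq:beta}, this gives the exact identity
\begin{equation}\label{eq:id}
(1+2\delta)E-\delta T=(1-\delta)\beta-\delta H=N-\gamma S.
\end{equation}
The new coordinates are therefore
\begin{equation}\label{eq:new}
r'=C+\frac{(1+2\delta)E-\delta T}{(1+2\delta)\delta^3T}
=C-\frac{(\gamma S-N)/\delta^2}{(1+2\delta)\,\delta T},\qquad
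\zeta'=\sqrt\delta\;\frac{(X_2(T),Y_3(S),\dots,Y_m(S))}{\delta T},
\end{equation}
where $X_2(T)=x_2(1)+(S-1-z)+\tau+V$.

\emph{The limit.} Fix the highest strategy $k$ that B plays. Then
\[
z,\quad S,\quad H,\quad N/\delta^3,\quad \beta/\delta,\quad \delta T,\quad X_2(T),\quad Y_j(S)
\]
are affine functions of $(r,\zeta)$ whose coefficients converge as $\delta\to0$. On the branch in question,
\[
z\to\psi^{-1}(r),\qquad S\to1+2z,\qquad H\to h(z),\qquad \beta/\delta\to h(z),\qquad \delta T\to4h(z)/\kappa>0 .
\]
So each branch of \eqref{eq:new} is a projective map, and it converges in $C^1$ to $(f_k(r),0)$ near the corresponding part of $D$. The branches agree where they meet. Since $f(I)\subset(r_-,r_+)$, we get $F(D)\subset D^\circ$ for small $\delta$.

The frequency $x_1$ increases while A plays $1$ and decreases otherwise. Its only local maximum is
\[
x_1(1+z)=\frac{x_1(1)+z}{1+z}=\pi(z)+O(\sqrt\delta).
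\]
With \eqref{eq:z}, this proves all three assertions for $\Gamma_\delta$.

\emph{Perturbation.} Now fix $\delta$. Every switch above is transversal. The players never switch simultaneously, except at the end of Phase 1 when $z$ equals some $z_k$. By Lemma \ref{lem:class}(2) and compactness of $D$, trajectories of a nearby game pass through the same seven phases. Only the highest strategy $k$ can change, and only where $z$ is close to a breakpoint.

For fixed $k$, each switching time solves a linear equation with nonzero leading coefficient. So each branch is again projective, with coefficients that depend continuously on the game. The boundary between branches $k$ and $k+1$ is given by $v(Y)=0$ at the time when $u_k(X)$ vanishes in Phase 1. This is an affine equation, and its coefficients also vary continuously. All three assertions therefore persist, as does $F(D)\subset D^\circ$.
\end{proof}

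Although $D$ is very small, it captures most trajectories.

\begin{lemma}\label{lem:basin}
Fix admissible data and $\eta>0$. For every sufficiently small $\delta$, and all games in some neighborhood of $\Gamma_\delta$, the basin of $D$ has volume greater than $1-\eta$.
\end{lemma}

The proof is in Appendix \ref{app:basin}.

\subsection{Proof of Main Results, Part I: Arbitrary Return Maps}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Let $\lambda=\eta/4$, and let $\tilde g$ be $g$ truncated to $[2\lambda,1-2\lambda]$. Choose $n\ge1$ such that $\tilde g$ oscillates by less than $\lambda$ on every interval of length $(1-\lambda)/n$. If $g$ is $L$-Lipschitz, $n=\lceil4L/\eta\rceil$ will do.

Put $m=n+3$. Choose $z_3<\dots<z_m=\infty$ so that the points $\pi(z_j)$ divide $[\lambda,1]$ into $n$ equal parts. Take all $a_j=1$, so that $\psi$ is the identity, and let $I=\pi^{-1}([\lambda,1-\lambda])$. Set
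\[
c_j=\pi^{-1}\big(\tilde g(\pi(z_j))\big)\quad(3\le j\le m),\qquad C=1+\max_jc_j.
\]
Let $\hat h$ be the continuous piecewise linear function with breakpoints $z_3,\dots,z_{m-1}$ such that
\[
\hat h(0)=0,\qquad \hat h(z_j)=\frac{1+2z_j}{C-c_j}\quad(3\le j<m),\qquad \text{and last slope }\frac2{C-c_m}.
\]
It is positive on $(0,\infty)$.

By \eqref{eq:f}, the successive slopes of $h$ determine $b_3,\dots,b_m$ through a triangular linear system. So we can arrange $h=\kappa\hat h$, and the resulting $b_j$ are proportional to $\kappa$. For small $\kappa$ they are all less than $1$.

Now $f(z_j)=c_j$ for $3\le j\le m$. Between consecutive nodes, $f$ is a ratio of positive affine functions subtracted from $C$, so it is monotone. Hence on $[r_-,\infty]=[z_3,\infty]$,
\[
2\lambda\le\pi\circ f\le1-2\lambda,\qquad|\pi\circ f-\tilde g\circ\pi|<\lambda .
\]
In particular the data are admissible.

Apply Proposition \ref{pro:return} and Lemma \ref{lem:basin}. Since $\pi$ is $1$-Lipschitz and $|g-\tilde g|\le2\lambda$,
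\[
|\xi(F(p))-g(\xi(p))|\le2\sigma+3\lambda+\sup_{|s-s'|\le\sigma}|g(s)-g(s')|.
\]
This is less than $\eta$ when $\sigma$ is small. Finally $\pi(I)=[\lambda,1-\lambda]$, so every point of $[0,1]$ is within $\lambda+\sigma<\eta$ of $\xi(D)$.
\end{proof}

\subsection{Proof of Main Results, Part II: Chaos with Four Columns}

Uniform approximation of a chaotic map does not exclude attracting cycles. Theorem \ref{thm:chaos} therefore needs the derivative estimate of Proposition \ref{pro:return}, and a limit map that is expanding.

\begin{example}\label{eg:main}
Take $m=4$ and
\[
z_3=\tfrac32,\quad (a_3,a_4)=(6,\tfrac2{15}),\quad (b_3,b_4)=(\tfrac34,\tfrac{43}{100}),\quad\kappa=24,\quad C=52.
\]
With $\varepsilon=12\delta^2$, $q=\frac\delta{1+2\delta}-52\delta^3$ and $\theta=\frac q{1+q}$, the game $\Gamma_\delta$ is
\[
A=\begin{bmatrix}0&0&0&0\\-1&1&6\delta^3&\frac2{15}\delta^3\\[.5ex]
-2-\delta&2-\delta&12\delta^3-\frac14\delta&\frac4{15}\delta^3-\frac{57}{100}\delta\end{bmatrix},\quad
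B=\begin{bmatrix}0&1&2-\theta&\frac{12}5-\theta\\[.5ex]0&-1&-2-\theta&-\frac{18}5-\theta\\[.5ex]
0&-\varepsilon&-2\varepsilon-\theta&-3\varepsilon-\theta-\frac35\end{bmatrix}.
\]
\end{example}

For $r\le9$ we have $z=r/6$ and $h=r/4$. For $r\ge9$ we have $z=\frac{15}2r-66$ and $h=\frac34(11r-96)$. Hence
\[
f(r)=20-\frac{96}r\quad(r\le9),\qquad f(r)=\frac{92r-800}{11r-96}\quad(r\ge9).
\]
In the coordinate $\chi=4/(r-8)$, the map $f$ becomes the skew tent map
\[
G(\chi)=\begin{cases}11-2\chi,&\chi\le4,\\[.3ex](1+2\chi)/3,&\chi\ge4.\end{cases}
\]
Take $I=[\frac{25}3,10]$, which corresponds to $\chi\in[2,12]$. The data are admissible because $G([0,12])=[3,11]$.

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
We use Example \ref{eg:main}, with the maximum norm in the coordinates $(\chi,\zeta)$. By Proposition \ref{pro:return}, we may assume that $F$ is as close as we like to $(G(\chi),0)$, in $C^1$ on each piece. We may also assume that the dividing hyperplane $\Pi$ is as close as we like to $\{\chi=4\}$. Only finitely many such requirements occur below.

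\emph{The section.} Let $D_0=\{(\chi,\zeta)\in D:2.9\le\chi\le5.4\}$. We have
\[
G([2.9,5.4])=[3,5.2],\qquad G^3([2,12])=[3,5].
\]
Thus $F(D_0)\subset D_0$ and $F^3(D)\subset D_0$. So $D_0$ is a return section with the same basin as $D$, and Lemma \ref{lem:basin} bounds its volume.

\emph{Expansion.} The slopes of $G$ are $-2$ and $2/3$. Since $G([4,5.4])=[3,\frac{59}{15}]$ lies strictly below $4$, an $F$-orbit in $D_0$ never uses the branch of slope $2/3$ twice in a row. The product of six consecutive slopes therefore has absolute value at least $(4/3)^3>2.37$.

The derivative of each branch is close to a diagonal matrix whose only nonzero entry is the slope. So it maps the cone $\{|d\zeta|\le|d\chi|\}$ into itself. Along any orbit in $D_0$, six steps multiply $|d\chi|$ by at least $\Lambda=2.3$ for every vector in this cone. By Lemma \ref{lem:class}(3), almost every orbit avoids $\Pi$ and the boundary of $D_0$. This proves (1).

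\emph{Separation.} The turning point of $G$ has the orbit
\[
4\mapsto3\mapsto5\mapsto\tfrac{11}3\mapsto\tfrac{11}3\mapsto\cdots,
\]
which never comes back near $4$. So there is $c>0$ such that, among any six consecutive points of an $F$-orbit in $D_0$, at most one is within $c$ of $\Pi$. For $p\in D_0$ consider the closed set
\[
Q(p)=\{p'\in D_0:|F^n(p')-F^n(p)|\le c\text{ for all }n\ge0\}.
\]
An orbit from $Q(p)$ uses the same branch as the orbit of $p$ whenever the latter is farther than $c$ from $\Pi$. Hence the points of $Q(p)$ have at most $2^n$ itineraries of length $6n$.

Let $\ell$ be a segment in $D_0$ on which $\zeta$ is constant. The points of $\ell$ with a given itinerary form an interval, because the pieces are convex and the branches are projective in $(r,\zeta)$. On this interval, the $\chi$-coordinate of $F^{6n}$ has derivative at least $\Lambda^n$ in absolute value, and it stays in $[2.9,5.4]$. So the interval has length at most $2.5\Lambda^{-n}$.

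It follows that $Q(p)\cap\ell$ has measure at most $2.5(2/\Lambda)^n$ for every $n$. By Fubini's theorem, $Q(p)$ is null. If $\limsup_n|F^n(p')-F^n(p)|<c$, then $F^k(p')\in Q(F^k(p))$ for some $k$. By Lemma \ref{lem:class}(3), such points $p'$ form a null set. This proves (2), since all norms on $\Sigma$ are equivalent.

\emph{No convergence to closed orbits.} For each $n$, the fixed points of $F^n$ in $D_0$ form a compact set. It has a finite subset such that the orbit of each fixed point stays within $c/2$ of the orbit of a member of the subset. Let $P$ be the countable union of these finite subsets.

Suppose that the trajectory from $p'\in D_0$ converges to a closed orbit. Then $F^k(p')$ is asymptotic to $F^k(p'')$ for some periodic point $p''$. Hence $\limsup_k|F^k(p')-F^k(p)|\le c/2$ for some $p\in P$. By (2), such points $p'$ form a null set. Lemma \ref{lem:class}(3) transfers this conclusion to the basin, and we have already excluded convergence to the NE. This proves (3).

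\emph{A horseshoe.} Direct composition gives
\[
G^4(\chi)=\frac{16\chi-23}9\ \text{ on }J_0=[3.125,\,3.49],\qquad
G^4(\chi)=\frac{67-16\chi}3\ \text{ on }J_1=[3.505,\,3.625].
\]
For each interval, one endpoint is sent to $3$ and the other to a value at least $3.64$. So $F^4$ sends the two $\chi$-faces of each box $J_i\times[0,1]^3$ to opposite sides of $[3.125,3.625]$.

Given a binary word $i_0\dots i_{n-1}$, consider points $p_l\in J_{i_l}\times[0,1]^3$, with indices modulo $n$, and the functions
\[
\chi(F^4(p_l))-\chi(p_{l+1}),\qquad \zeta(F^4(p_{l-1}))-\zeta(p_l).
\]
The first has opposite signs on the two $\chi$-faces of the $l$-th box. Each component of the second has weakly opposite signs on the corresponding $\zeta$-faces. The Poincar\'e--Miranda theorem \cite{kulpa} states that a continuous map of a cube with these sign properties has a zero. That zero is a periodic orbit of $F^4$ with the given itinerary.

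The two boxes are disjoint and compact. So there are infinitely many periodic orbits, and $F^4$ has entropy at least $\log2$. This proves (4).
\end{proof}

\section{Further Discussion}\label{sec:disc}

\subsection{Comparison}\label{sec:comp}

A planar flow cannot behave as in Theorem \ref{thm:chaos}. Yet in Example \ref{eg:main}, each player's best response depends on a single projected coordinate, just as in \cite{wmy}. The reason is that the two projected coordinates do not determine their own evolution.

A central projection has the form $\tilde x=P(x)/M(x)$, with $P$ and $M$ affine and $M>0$ on the simplex. If $\dot x=e_k-x$, then
\[
\frac{d\tilde x}{dt}=\frac{M(e_k)}{M(x)}\,(\tilde e_k-\tilde x).
\]
The factor $M(e_k)/M(x)$ depends on the coordinate that was discarded. It is in general different for the two players, so a common change of time does not remove it. Equation (9) of \cite{wmy} omits this factor.

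The omission matters even for $m=3$. Delete the last column of Example \ref{eg:main}. Then $f(r)=20-96/r$ for all $r>0$, and $I=[9,21]$ is admissible. By Proposition \ref{pro:return}, the resulting $3\times3$ games without IIP have trajectories that do not converge. Thus Theorem 3.1 of \cite{wmy} needs a further hypothesis. With three columns our limit map is a single monotone branch. The fourth column supplies the fold that produces chaos.

Our games also show how much the convergence theorems of \cite{berger07} depend on quasi-supermodularity. They have both diminishing returns and size $3\times m$, each of which suffices for convergence in a nondegenerate quasi-supermodular game.

\subsection{The Exceptional Initial Points}

\begin{proof}[Proof of Proposition \ref{pro:stable}]
A pure strategy has one pure best response, and a mixed strategy has at most two. So the supports of each NE have a common size $k\le2$, and they contain all pure best responses.

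Add constants so that $A$ and $B$ are positive. Shapley's index theorem \cite{shapley74} applies when no strategy has more pure best responses than the size of its support. It states that the numbers
\[
(-1)^{k+1}\operatorname{sign}(\det A'\det B')
\]
sum to $1$ over all NEs, where $A',B'$ are the submatrices on the supports. Choose an NE for which this number is $1$.

If $k=1$, the NE is strict, and nearby trajectories move straight to it.

If $k=2$, label both supports $\{1,2\}$. A's equilibrium payoff is
\[
\frac{\det A'}{a_{11}-a_{12}-a_{21}+a_{22}}>0,
\]
and the same formula holds for B. So the two denominators have opposite signs. After relabeling, the block satisfies the hypotheses of Lemma \ref{lem:mp}. Consider
\[
W(x,y)+\sum_{i\ge3}x_i+\sum_{j\ge3}y_j .
\]
This function is continuous and nonnegative on $\Delta$, and vanishes only at the NE. On a small sublevel set, all pure best responses lie in the block. By Lemma \ref{lem:mp}, the function then equals its initial value divided by $t$. So trajectories stay in the sublevel set and converge to the NE.
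\end{proof}

\section{Conclusions}\label{sec:conc}

The absence of an IIP forces a locally attracting equilibrium in nondegenerate games, but it does not keep the global dynamics of CFP simple. With three rows, any continuous interval map can be imitated to any accuracy. With four columns, chaos can occupy an arbitrarily large fraction of the strategy space. Both statements hold on open sets of games with diminishing returns and a unique NE.

Our games depend on a small parameter $\delta$, for which we have not computed an explicit threshold. We also do not know whether the chaotic attractor carries a unique physical measure, or whether games without IIP and with more rows can imitate maps of several variables.

\appendix

\section{Proof of Lemma \ref{lem:class}}\label{app:class}

(1) By (K1), each player's payoff is a strictly concave function of the index of his pure strategy. So no three payoffs are equal. By (K1)--(K3), none of $v,w,u_j$ vanishes at a vertex, which gives nondegeneracy. On the edge $e_1e_2$ of the relevant simplex, these functions change sign at distinct points. So every pure strategy is the unique best response somewhere.

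Let $(x,y)$ be an NE. If $x_1=0$, then B plays $1$, to which A's only best response is $1$. This is a contradiction, so $x_1>0$. Hence $v(y)\le0$, which gives $x_3=0$ and $y_1>0$. Then $u_1(x)\le0$, which gives $y_j=0$ for $j\ge3$. The remaining block is of matching pennies type and has a unique NE. By (K1), this is an NE of the whole game.

(2) We prove local forward uniqueness at each point. Suppose that at most one player is indifferent. Then the other player's strategy is locally constant. The payoff difference that vanishes, if any, is therefore strictly monotone in cumulative coordinates, and play is determined.

Suppose that both players are indifferent. There are three cases.
\begin{itemize}
\item $w=0=u_j$. Nearby, A uses only $2$ and $3$, so $u_j(X)$ is strictly decreasing. This determines B's play, and then A's.
\item $v=0=u_j$ with $j\ge2$. Nearby, B avoids $1$, so $v(Y)$ is strictly increasing. This determines A's play, and then B's.
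\item $v=0=u_1$. By Lemma \ref{lem:mp}, the set $Z=\{v=u_1=0\}$ is forward invariant. On it, $\dot X$ and $\dot Y$ are supported on $\{1,2\}$ and satisfy $u_1(\dot X)=v(\dot Y)=0$. This determines them.
\end{itemize}
Hence trajectories are unique. Continuous dependence follows from uniqueness, the Arzel\`a--Ascoli theorem and the closure property recalled in Section \ref{sec:pre}.

(3) A trajectory that reaches $\Sigma$ has not visited $Z$ before. Near any point outside $Z$, the monotonicity just used shows that play is pure and switches only finitely often, both before and after that point. So the trajectory reaches $\Sigma$ along a finite itinerary of pure profiles.

Work in the linear space $\{(X,Y):\sum X_i=\sum Y_j\}$. Each step of an itinerary is a linear projection along some $(e_i,e_j)$ onto a hyperplane on which one of $v,w,u_1,\dots,u_{m-1}$ vanishes. By (K1)--(K3), each such direction is transversal to all these hyperplanes. So a step from one hyperplane to another is a linear isomorphism, and a first step from the whole space is a linear surjection.

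The cone over $\mathcal N$ therefore has null preimage for each itinerary. There are only countably many itineraries. \qed

\section{Proof of Lemma \ref{lem:basin}}\label{app:basin}

Fix an initial point with $u_0:=x_1-x_2\ne0$ and $v_0:=y_2-y_1\ne0$. We show that, for all small $\delta$, its trajectory in $\Gamma_\delta$ meets $D^\circ$. Limits refer to $\delta\to0$. The letter $c$ denotes positive constants that may depend on the initial point.

\emph{Step 1: it suffices that A switch from $1$ to $2$ at a point tending to $(e_1,e_m)$.}
Rescale time so that this switch occurs at $t=1$. Phase 2 then proceeds as in Proposition \ref{pro:return}, with $u(X)=2-t+o(1)$. At its end, the cumulative weight of B's strategies above $k$ tends to $2/(1+\pi(z_k))$, for each $2\le k<m$. Hence
\[
S\to2,\qquad H\to h_\infty>0,\qquad N=O(\delta^3).
\]
Equations \eqref{eq:beta}--\eqref{eq:new} apply. They give $r'\to f(\infty)\in(r_-,r_+)$ and $\zeta'\to0$.

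The hypothesis of Step 1 holds if the trajectory meets $\Sigma$ at a point with $r\to\infty$, whatever the value of $\zeta$. Indeed, $z\to\infty$ by \eqref{eq:z}, and B plays $m$ for all but a bounded part of Phase 1.

\emph{Step 2: $u_0>0>v_0$.}
A plays $1$ and B plays strategies $j\ge3$. Since $v(Y)$ grows at rate $O(\delta^3)$, this lasts for a time at least $c\delta^{-3}$. B plays $m$ after a bounded time, so Step 1 applies.

\emph{Step 3: $u_0<0$.}
B plays $1$. If $v_0>0$, A plays $3$ and then $2$ for a bounded time, during which $u(X)$ decreases. For either sign of $v_0$, A then plays $1$ for a bounded time of at least $|u_0|-o(1)$, until $u=0$. At that moment $v(y)\le-c$. So the trajectory meets $\Sigma$ with $r\to\infty$.

\emph{Step 4: $u_0>0$ and $v_0>0$.}
Let $S$ be the first time at which $u(x)=\theta$. Until then B plays strategies $j\ge3$, so $v(Y)$ increases, A avoids $1$, and $u(X)$ decreases. Hence
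\[
S=O(1/\delta),\qquad N=v(Y(S))\ge v_0-o(1).
\]
Since $w(Y)$ decreases at rate $O(\delta)$, A plays $3$ at least until time $\min(S,c/\delta)$. If A plays $3$ throughout $[1,S]$, then $\theta S=u_0-o(1)$. In either case $S\ge c/\delta$.

Also $u(x)\le1/t$, so B plays $3$ for all but a bounded part of $[1,S]$. Thus $H=b\cdot Y(S)=b_3S+O(1)$. Here $0<b_3<1$, because $h>0$.

Let $w_0=w(Y(S))$. If $w_0\le0$, then $\beta>0$ by \eqref{eq:beta}, and Phases 3--7 follow. By \eqref{eq:id},
\[
(1+2\delta)E-\delta T=N-\gamma S\ge c.
\]
If $w_0>0$, then Phase 3 is absent, $\beta=\theta S$, and Phase 5 is longer by $w_0/(1+\delta)$. The computation that gave \eqref{eq:id} now gives
\[
(1+2\delta)E-\delta T=(1-\delta)\theta S+\varepsilon w_0-\delta H\ge\delta(S-H)-\gamma S\ge c .
\]
In both cases $\beta\le\theta S=O(1)$ and $w_0=O(1)$, so $T=O(\delta^{-2})$. The first expression for $r'$ in \eqref{eq:new} gives $r'\ge C+c/\delta\to\infty$. Again Step 1 applies.

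\emph{Step 5: volume and perturbation.}
Let $O_\delta$ be the set of initial points whose trajectories in $\Gamma_\delta$ meet $D^\circ$ at some time $t>1$. Trajectories cross $\Sigma$ transversally. So by Lemma \ref{lem:class}(2), meeting $D^\circ$ at such a time is an open condition on the pair consisting of the game and the initial point.

By Steps 1--4 and Fatou's lemma, the volume of $O_\delta$ tends to $1$. For small $\delta$, choose a compact subset of $O_\delta$ with volume greater than $1-\eta$. By compactness, it lies in the basin of $D$ for all games close enough to $\Gamma_\delta$. \qed

\end{document}
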